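# A Short Proof That N Hidden Neurons Can Learn N Distinct Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang and Babri showed that a single-hidden layer feedforward network (SLFN) with $N$ hidden neurons can fit $N$ distinct samples exactly whenever its activation function is bounded, is nonlinear, and has a limit at one infinity. This paper proves their theorem in one paragraph. If the theorem failed, the outputs of all possible neurons would obey one common linear relation. A single limit, taken at the input of largest norm in that relation, then forces the activation function to be constant. The proof needs no continuity, measurability, or boundedness. For bounded activation functions, the same choice of neuron also gives the hidden weights in closed form.

**Index Terms**—Activation functions, exact interpolation, feedforward networks, linear independence.

## I. INTRODUCTION

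A network is trained on finitely many samples, so it is natural to ask how many hidden neurons suffice to reproduce them exactly. For the signum activation function, $N$ neurons suffice for $N$ samples [1], [2]. Huang and Babri [3] extended this bound to every bounded nonlinear activation function with a limit at $+\infty$ or at $-\infty$. Their proof projects the inputs onto a generic line and sorts them. It then uses two weight constructions and two determinant lemmas, according to whether the limit is zero.

Other work approaches the problem through linear independence. Ito [4] studied the independence of scaled, shifted, and rotated copies of an activation function. Pinkus [5, Theorem 5.1] reduced interpolation to excluding a linear relation among the outputs of a neuron at the $N$ inputs. He excluded it for continuous nonpolynomial functions by a density theorem. Constantinescu and Popescu [6] treated locally integrable functions by smoothing, differentiating, and solving a Vandermonde system. For smooth functions, the terms of the relation can instead be removed one at a time by directional derivatives, as in [7, Lemma C.5]. The arguments of [5]–[7] are short, but none covers all the activation functions of [3] (see the Appendix).

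In this paper we prove the full theorem of [3] with one inequality and one limit. The reduction to a linear relation is the one used in [5]. Scaling a neuron while holding its value fixed on a hyperplane is Cybenko's device [8, Lemma 1], and a form of it appears in [3]. The inequality is the familiar fact that a farthest point of a set is an exposed point. Our contribution is to combine them by placing the hyperplane at the farthest input *that occurs in the relation*. All other terms of the relation then move toward the same infinity, and nothing is left to estimate.

## II. PRELIMINARIES

### A. The Interpolation Problem

Consider samples $(\mathbf x_j,\mathbf t_j)\in\mathbf R^n\times\mathbf R^m$, $j=1,\dots,N$, with distinct inputs $\mathbf x_j$. An SLFN with activation function $g:\mathbf R\to\mathbf R$ learns them with zero error if its parameters $\mathbf w_i\in\mathbf R^n$, $b_i\in\mathbf R$, and $\beta_i\in\mathbf R^m$ satisfy

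$$\sum_{i=1}^N\beta_i\,g(\mathbf w_i\cdot\mathbf x_j+b_i)=\mathbf t_j,\qquad j=1,\dots,N. \tag{1}$$

The hidden layer output matrix $\mathbf H$ is the $N\times N$ matrix with entry $g(\mathbf w_i\cdot\mathbf x_j+b_i)$ in row $j$ and column $i$. If $\beta$ and $\mathbf T$ have rows $\beta_i^T$ and $\mathbf t_j^T$, then (1) reads $\mathbf H\beta=\mathbf T$.

A bounded function is nonlinear (that is, not affine) exactly when it is nonconstant, and any limit it has is finite. Thus every activation function allowed in [3] is nonconstant and has a finite limit at one infinity.

### B. An Inequality

For distinct vectors $\mathbf x,\mathbf y$ with Euclidean norms $\|\mathbf y\|\le\|\mathbf x\|$,

$$\mathbf x\cdot(\mathbf x-\mathbf y)=\tfrac12\left(\|\mathbf x\|^2-\|\mathbf y\|^2+\|\mathbf x-\mathbf y\|^2\right)>0. \tag{2}$$

## III. PROOF OF THE UPPER BOUND

The next two statements are Theorems 3.1 and 3.2 of [3] with the boundedness assumption removed.

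**Theorem 3.1:** Let $g$ be nonconstant and have a finite limit $A$ at $+\infty$ or at $-\infty$. For any distinct $\mathbf x_1,\dots,\mathbf x_N\in\mathbf R^n$, some choice of the $\mathbf w_i$ and $b_i$ makes $\mathbf H$ invertible.

*Proof:* Suppose not. Then the possible columns $[g(\mathbf w\cdot\mathbf x_j+b)]_{j=1}^N$ contain no basis of $\mathbf R^N$, so some $\mathbf c\ne\mathbf 0$ is orthogonal to all of them:

$$\sum_j c_j\,g(\mathbf w\cdot\mathbf x_j+b)=0\qquad\text{for all }\mathbf w,\ b. \tag{3}$$

Discard the indices with $c_j=0$, and let $\mathbf x_k$ have the largest norm among the remaining inputs. For any real $s$ and $\lambda$, putting $\mathbf w=-\lambda\mathbf x_k$ and $b=s+\lambda\|\mathbf x_k\|^2$ in (3) gives

$$c_k\,g(s)+\sum_{j\ne k}c_j\,g\big(s+\lambda\,\mathbf x_k\cdot(\mathbf x_k-\mathbf x_j)\big)=0.$$

By (2), every coefficient of $\lambda$ here is positive. Letting $\lambda$ tend to the infinity at which $g$ has limit $A$, we obtain

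$$c_k\,g(s)+A\sum_{j\ne k}c_j=0\qquad\text{for every }s.$$

Since $c_k\neq0$, the function $g$ is constant, a contradiction. $\square$

**Theorem 3.2:** For $g$ as in Theorem 3.1, an SLFN with $N$ hidden neurons can learn any $N$ samples with distinct inputs with zero error.

*Proof:* Take $\mathbf H$ from Theorem 3.1 and set $\beta=\mathbf H^{-1}\mathbf T$. $\square$

This proves the main theorem. The proof in [3] also supplies explicit weights, valid for all values of one parameter beyond a threshold. The neurons used above recover this feature under the original hypotheses.

**Theorem 3.3:** Let $g$ be as in Theorem 3.1 and also bounded. Number the inputs so that $\|\mathbf x_1\|\le\dots\le\|\mathbf x_N\|$, and choose $r,s$ with $g(r)\ne0$ and $g(s)\ne A$. Put $\mathbf w_1=\mathbf 0$, $b_1=r$, and

$$\mathbf w_i=-\lambda\mathbf x_i,\qquad b_i=s+\lambda\|\mathbf x_i\|^2,\qquad i=2,\dots,N. \tag{4}$$

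As $\lambda$ tends to the infinity at which $g$ has limit $A$,

$$\det\mathbf H\to g(r)\,\big(g(s)-A\big)^{N-1}\ne0.$$

Hence $\mathbf H$ is invertible for every $\lambda$ beyond some threshold.

*Proof:* The first column is a nonzero constant, so subtracting $A$ from every entry of the other columns preserves the determinant. The entry in row $j$ and column $i\ge2$ becomes

$$g\big(s+\lambda\,\mathbf x_i\cdot(\mathbf x_i-\mathbf x_j)\big)-A.$$

This equals $g(s)-A$ for $j=i$, and by (2) it tends to zero for $j<i$. Every term of the determinant other than the diagonal product contains an entry with $j<i$. Since all entries are bounded, these terms tend to zero. $\square$

## IV. DISCUSSION

The proof of Theorem 3.1 dispenses with three parts of the argument in [3].

1) *The determinant lemmas.* Refuting a relation takes only one neuron, so there is no matrix of $N$ neurons to control.

2) *The projection lemma.* Only one input has to be separated from the others. By (2), that input itself supplies the direction, even when several inputs have the same norm.

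3) *The two cases.* The value of $A$ plays no role. All that matters is that it does not depend on $s$.

Boundedness is used in [3] to control the entries whose arguments move toward the opposite infinity. The choice of $k$ leaves no such terms. As a result, Theorems 3.1 and 3.2 also cover unbounded functions such as $\max(0,x)$, $\log(1+e^x)$, and $e^x$.

The proofs in [5]–[7] also start from a relation like (3). From there, [5] needs a density theorem, [6] needs smoothing, repeated differentiation, and a Vandermonde matrix, and [7] needs a separate differentiation for each term removed. Here one substitution and one limit handle all the terms together. Those methods do, however, apply to some functions with no limit at either infinity, which lie outside the theorem of [3].

## V. CONCLUSION

An SLFN with $N$ hidden neurons can fit $N$ distinct samples exactly as soon as its activation function is nonconstant and has a finite limit at one infinity. The proof uses only elementary linear algebra, inequality (2), and the limit of a finite sum. When the activation function is also bounded, the hidden weights can be read directly from the inputs by (4).

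## APPENDIX

The following example shows why smoothing and density arguments do not reach the full theorem of [3]. Nothing in this Appendix is used in Section III.

*Example:* Let $g(0)=1$ and $g(x)=0$ for $x\ne0$. This function is bounded and nonlinear, and it tends to zero at both infinities. Every smoothing of $g$ by convolution is identically zero. Every SLFN built from $g$ is constant off finitely many hyperplanes, so these networks cannot approximate a nonconstant continuous function on a cube. The theorem of [3] even allows functions for which convolution is undefined, such as the indicator of a nonmeasurable subset of $[0,1]$.

For comparison, the elimination argument of [7] can be adapted to such functions by replacing derivatives with differences $\Delta_hf(s)=f(s+h)-f(s)$, a classical device for linear functional equations. Assume (3) with $c_k\ne0$ and $N\ge2$, and fix $h$. For each $l\ne k$ in turn, choose $\mathbf v$ with $\mathbf v\cdot(\mathbf x_k-\mathbf x_l)=h$. Subtract the current relation at $(\mathbf w,b)$ from the same relation at $(\mathbf w+\mathbf v,\ b-\mathbf v\cdot\mathbf x_l)$. This removes term $l$, applies $\Delta_h$ to term $k$, and leaves each other term $j$ a function of $\mathbf w\cdot\mathbf x_j+b$. After $N-1$ steps, $\Delta_h^{N-1}g=0$.

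If $f$ is bounded and $\Delta_h^2f=0$, then $f(s+ph)=f(s)+p\,\Delta_hf(s)$ for all positive integers $p$, which forces $\Delta_hf=0$. For bounded $g$, descending on the order of the difference therefore gives $\Delta_hg=0$ for every $h$, so $g$ is constant. This route needs no limit at infinity, but it uses boundedness and two inductions, which the proof of Theorem 3.1 avoids.
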